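# A SHORT PROOF OF STRONG SURE COVERAGE FOR A CORRECTED SCREENING AND RANKING ALGORITHM

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that $n$ independent normal observations with common variance have a piecewise constant mean with $J$ change points, minimal spacing $L$, and minimal standardized jump $\delta$. Theorem 2 of Hao, Niu and Zhang (2013) states that, if $\delta^2L>32\log n$, the Screening and Ranking algorithm (SaRa) estimates $J$ consistently, locates each change with error $O_P(\delta^{-2})$, and obeys an explicit coverage bound. We show that this statement is false for the SaRa's default rule for selecting local maximizers. When that rule is replaced by a left-to-right sweep, the whole statement holds with the same statistic, tuning parameters and constants. The proof consists of a union bound, an induction and one maximal inequality. For the unmodified SaRa, retuned, the same tools give consistency and the $O_P(\delta^{-2})$ rate under the original condition if $J\le\sqrt n$, and for every $J$ if 32 is replaced by 64.

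*Key words and phrases:* Change-point detection, localization rate, maximal inequality, screening and ranking algorithm, sure coverage.

## 1. Introduction

Locating changes in the mean of a noisy sequence is an old problem, with applications ranging from quality control (Page (1954)) to the study of DNA copy number. Its basic form is the model

$$Y_k=\theta_k+\varepsilon_k,\qquad \varepsilon_k\overset{i.i.d.}{\sim}\mathcal N(0,\sigma^2),\qquad k=1,\ldots,n, \tag{1.1}$$

in which $\theta_{k+1}\ne\theta_k$ exactly at the $J\ge1$ positions $\tau_1<\cdots<\tau_J$. With $\tau_0=0$ and $\tau_{J+1}=n$, put

$$\delta_i=\frac{\theta_{\tau_i+1}-\theta_{\tau_i}}{\sigma},\qquad \delta=\min_{1\le i\le J}|\delta_i|,\qquad L=\min_{1\le i\le J+1}(\tau_i-\tau_{i-1}),\qquad S^2=\delta^2L.$$

All of these may depend on $n$.

The Screening and Ranking algorithm (SaRa) of Niu and Zhang (2012) compares adjacent local averages of bandwidth $h$, and keeps the local maximizers that exceed a threshold $\lambda$. The main result of Hao, Niu and Zhang (2013), their Theorem 2, is a strong sure coverage property. It assumes

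$$S^2>32\log n \tag{1.2}$$

and makes two assertions about the estimates $\hat\tau_1<\cdots<\hat\tau_{\hat J}$.

**(P1)** For suitable $h(n)$ and $\lambda(n)$, $\mathbf P(\hat J=J)\to1$ and, given $\hat J=J$, $\delta^2(\hat\tau_i-\tau_i)=O_P(1)$.

**(P2)** For $h=L/2$ and $\lambda=\delta\sigma/2$,

$$\mathbf P\big(\hat J=J,\ |\hat\tau_i-\tau_i|<h\text{ for all }i\big)>1-p_n,\qquad p_n=\frac{4\sqrt2}{\sqrt\pi}S^{-1}\exp\Big\{\log n-\frac{S^2}{32}\Big\}.$$

Their proof takes the count $\hat J=J$ from a lemma of Niu and Zhang (2012). It obtains the rate by embedding a random walk in Brownian motion, then inverting and rescaling time.

The same statistic underlies the moving sum (MOSUM) procedures of Eichinger and Kirch (2018), Cho and Kirch (2022), and Kirch and Reckruehm (2022). That theory allows far more general noise. It draws on invariance principles and Hájek–Rényi type inequalities, and its selection rules carry a further tuning parameter. Verzelen et al. (2023) obtain optimal localization for penalized least squares, up to constants. The argument closest to our counting step is that of Wu (2026, Theorem 7.2), who works on a single uniform noise event and deletes points around successive maxima. It requires spacing $3h$ and does not aim at the optimal rate.

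Our purpose is a short, self-contained proof. The theorem cannot be proved exactly as printed, because for the default selection rule both (P1) and (P2) can fail under (1.2); see Proposition 1. We prove two corrected forms.

First, we change only the selection step, replacing it by a left-to-right sweep. Then (P1) and (P2) hold under (1.2), with the stated tuning and constants and no restriction on the number or the sizes of the jumps. The sweep makes the count an immediate induction. The rate, with an explicit exponential tail, follows from one supermartingale.

Second, we keep the SaRa as it is. With different tuning, (P1) holds whenever $S^2>32\log\max(n,J^2)$. For $J\le\sqrt n$ this is exactly (1.2).

The tools are classical. The random walk near a change point goes back to Hinkley (1970) and appears in Hao, Niu and Zhang (2013), as does the union bound. The maximal inequality is that of Ville (1939). Restarting a scan after each detection is familiar from sequential monitoring and from Anastasiou and Fryzlewicz (2022). What we add is the particular restart rule, which loses nothing in the constants, and the counterexamples.

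Section 2 describes the two selection rules, Section 3 states the results, and Section 4 gives closing comments. The Appendix contains the proofs.

## 2. Selecting Change Points from a Local Statistic

### 2.1. The screening and ranking algorithm

For an integer $h\ge1$ and $h\le j\le n-h$, let

$$D_h(j)=\frac1h\Big(\sum_{k=j+1}^{j+h}Y_k-\sum_{k=j-h+1}^{j}Y_k\Big). \tag{2.1}$$

Positions are always restricted to this range. Call $j$ an *exceedance* if $|D_h(j)|>\lambda$. In its default form, the SaRa selects every exceedance $j$ such that

$$|D_h(j)|\ge|D_h(k)|\quad\text{whenever }|k-j|<h. \tag{2.2}$$

This is also the definition in Niu, Hao and Zhang (2016). Ties among the values $|D_h(j)|$ have probability zero, and we disregard them.

Rule (2.2) has a weakness. When $L=2h$, the neighborhood of a peak lying slightly off its change point reaches the slope of the adjacent peak. If the adjacent jump is large, the smaller peak is discarded.

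### 2.2. A left-to-right sweep

**Definition 1.** Let $a_1$ be the first exceedance and, given $a_i$, let $a_{i+1}$ be the first exceedance at or after $a_i+2h-1$. Stop when there is none. The *sweep estimator* takes $\hat J$ to be the number of points $a_i$ found, and

$$\hat\tau_i=\operatorname*{argmax}_{a_i\le j<a_i+h}|D_h(j)|.$$

The sweep costs $O(n)$ operations and has no new tuning parameter. The idea is that a maximizer can fall on either side of a change point, whereas the first exceedance cannot come after it if the change point is itself an exceedance. This one-sided information tells us where to resume the search.

## 3. The Strong Sure Coverage Property

### 3.1. The sweep

**Theorem 1.** *In model (1.1), apply the sweep with $h=\lceil L/2\rceil$ and $\lambda=\delta\sigma/2$. There is an event $\mathcal E$ with $\mathbf P(\mathcal E)>1-p_n$ on which*

$$\hat J=J\quad\text{and}\quad|\hat\tau_i-\tau_i|<L/2\ \text{ for all }i. \tag{3.1}$$

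*Moreover, for every $i$ and every $x>0$,*

$$\mathbf P\big(\mathcal E\cap\{\delta_i^2|\hat\tau_i-\tau_i|\ge x\}\big)\le2e^{-x/12}. \tag{3.2}$$

*In particular, under (1.2) the sweep satisfies (P1) and (P2).*

**Remark 1.** The theorem covers odd $L$, and (3.2) involves the individual jump $\delta_i$ in place of the smallest one. Summing (3.2) over $i$ gives $\max_i\delta_i^2|\hat\tau_i-\tau_i|=O_P(\log(2J))$ under (1.2).

### 3.2. The original rule

**Theorem 2.** *In model (1.1), apply the SaRa with rule (2.2), $h=\lceil2L/5\rceil$ and $\lambda=3\delta\sigma/5$. Then (3.1) and (3.2) hold for an event $\mathcal E$ with $\mathbf P(\mathcal E)>1-q_n$, where*

$$q_n=2ne^{-9S^2/250}+4Je^{-2S^2/125}.$$

*In particular, the SaRa satisfies (P1) if $S^2>32\log\max(n,J^2)$.*

The next result explains why Theorem 1 changes the rule, and why Theorem 2 has an extra condition when $J$ is large.

**Proposition 1.** *Consider the SaRa with rule (2.2).*

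(a) *There are signals with $J=3$ and $S^2=n/4$ such that, for $h=L/2$ and any $\lambda$, with probability at least $1/27-o(1)$ no estimate lies in $(\tau_2-h,\tau_2+h)$. Thus (P2) fails.*

(b) *There are signals with $J\sim2n^{0.95}$ and $S^2=33\log n$ for which no choice of $h(n)$ and $\lambda(n)$ gives (P1).*

**Remark 2.** The failure in (a) occurs inside the event on which Lemma A.1 of Hao, Niu and Zhang (2013) asserts coverage. That lemma is therefore the step that needs correction.

## 4. Discussion

Strong sure coverage rests on two facts. A uniform bound on the noise confines the exceedances to disjoint intervals around the change points. Within each interval, the statistic moves away from the change point as a random walk with negative drift. The sweep converts the first fact directly into the correct count, and the second then gives the rate.

As in the original theorem, the tuning depends on $L$, $\delta$ and $\sigma$. For rule (2.2), we have not determined how far beyond $\sqrt n$ the number of changes may grow under (1.2), and we do not claim that the constant 64 for unrestricted $J$ is sharp.

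## Appendix. Proofs

Rescale so that $\sigma=1$. Write $D=D_h$ and $Z(j)=D(j)-\mathrm ED(j)\sim\mathcal N(0,2/h)$. From (2.1),

$$\mathrm ED(j)=\sum_{i=1}^J\delta_i\Big(1-\frac{|j-\tau_i|}{h}\Big)_+, \tag{A.1}$$

$$h\{D(j)-D(j-1)\}=Y_{j+h}-2Y_j+Y_{j-h}. \tag{A.2}$$

In both theorems $2h-1\le L$. The sets $I_i=\{j:|j-\tau_i|<h\}$ are then disjoint and lie in $[h,n-h]$. Let

$$R_i=\max\{|j-\tau_i|:\ j\in I_i,\ \delta_iD(j)\ge\delta_iD(\tau_i)\}.$$

We use Ville's inequality: a nonnegative supermartingale $M_r,\ldots,M_N$ satisfies $\mathbf P(\max_mM_m\ge1)\le\mathrm EM_r$.

**Lemma A.1.** *If $2h-1\le L$, then $\mathbf P(R_i\ge r)\le2e^{-\delta_i^2r/12}$ for all $r>0$.*

**Proof.** Since $R_i$ is an integer less than $h$, we may assume that $r$ is too. Put $X_m=h\delta_i\{D(\tau_i+m)-D(\tau_i)\}$ for $0\le m<h$. By (A.2) the increments of $X$ involve disjoint triples of observations, so by (A.1) they are i.i.d. $\mathcal N(-\delta_i^2,6\delta_i^2)$. Such an increment $\xi$ has $\mathrm Ee^{\xi/6}=e^{-\delta_i^2/12}<1$. Hence $e^{X_m/6}$ is a supermartingale, and

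$$\mathbf P\Big(\max_{r\le m<h}X_m\ge0\Big)\le\mathrm Ee^{X_r/6}=e^{-\delta_i^2r/12}.$$

The same holds with $\tau_i-m$ in place of $\tau_i+m$. ∎

**Proof of Theorem 1.** Let $\mathcal E=\{\max_j|Z(j)|<\delta/2\}$. Since $h\ge L/2$, the union bound and $\Phi(-t)<e^{-t^2/2}/(t\sqrt{2\pi})$ give

$$\mathbf P(\mathcal E^c)\le2n\Phi(-S/4)<p_n.$$

On $\mathcal E$, (A.1) yields the following.

(∗) *Each $\tau_i$ is an exceedance. Each exceedance $j$ lies in some $I_i$, and $D(j)$ has the sign of $\delta_i$.*

We show by induction that $\tau_i-h<a_i\le\tau_i$. For $i=1$ this is immediate from (∗). If it holds for $i$, then

$$\tau_i+h\le a_i+2h-1\le\tau_i+L\le\tau_{i+1}.$$

So the search resumes to the right of $I_i$ and no later than $\tau_{i+1}$. By (∗), it finds $a_{i+1}\in(\tau_{i+1}-h,\tau_{i+1}]$ if $i<J$, and finds nothing if $i=J$. Thus $\hat J=J$.

The window $[a_i,a_i+h)$ contains $\tau_i$ and lies in $I_i$. Hence $|D(\hat\tau_i)|\ge|D(\tau_i)|$, and by (∗) both values of $D$ have the sign of $\delta_i$. Therefore

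$$|\hat\tau_i-\tau_i|\le R_i\le h-1<L/2.$$

This proves (3.1), hence (P2), and Lemma A.1 gives (3.2). Under (1.2), $p_n\to0$, and for large $n$

$$\mathbf P\big(\delta^2|\hat\tau_i-\tau_i|\ge x\ \big|\ \hat J=J\big)\le\frac{2e^{-x/12}+p_n}{1-p_n}.$$

This proves (P1). ∎

**Proof of Theorem 2.** Let $\mathcal E$ be the event that $|Z(j)|<3\delta/5$ for all $j$, and that $|Z(\tau_i)|<2\delta/5$ and $R_i<h/2$ for all $i$. Since $h\ge2L/5$, the bound $\mathbf P(|Z(j)|\ge u)\le2e^{-hu^2/4}$ and Lemma A.1 give

$$\mathbf P(\mathcal E^c)\le2ne^{-9S^2/250}+2Je^{-2S^2/125}+2Je^{-S^2/60}<q_n.$$

On $\mathcal E$, (∗) holds again. Hence any $j\in I_i$ with $|D(j)|\ge|D(\tau_i)|$ satisfies $|j-\tau_i|\le R_i\le(h-1)/2$. This applies to the maximizer $t_i$ of $|D|$ over $I_i$. We show that the SaRa selects exactly $t_1,\ldots,t_J$.

A point within $h-1$ of $t_i$ cannot lie in another $I_{i'}$, since this would give $|\tau_i-\tau_{i'}|\le5(h-1)/2<L$. Such a point is therefore in $I_i$ or is not an exceedance, so $t_i$ is selected.

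Conversely, a selected $j$ lies in some $I_i$, and (2.2) gives $|D(j)|\ge|D(\tau_i)|$. Then $|j-t_i|\le2R_i<h$, so (2.2) forces $j=t_i$.

Thus $\hat J=J$ and $|\hat\tau_i-\tau_i|\le R_i$, which gives (3.1) and (3.2). If $S^2>32\log\max(n,J^2)$, then $n<e^{S^2/32}$ and $J<e^{S^2/64}$. As $9/250>1/32$ and $2/125>1/64$, we have $q_n\to0$, and (P1) follows as before. ∎

**Proof of Proposition 1.** The theorems do not depend on this proof. Here "w.h.p." means with probability tending to one.

(a) Let $h\to\infty$, $n=8h$, $\tau_i=2hi$ for $i=1,2,3$, and $(\delta_1,\delta_2,\delta_3)=(n^2,1,n^2)$. Write $\tau=\tau_2$. We have $\max_j|Z(j)|<1/4$ w.h.p., and we work on this event.

By (A.1), $\mathrm ED(\tau\pm(h+1))=8n$, while $0<\mathrm ED\le1$ on $I_2$. Each $j\in I_2$ with $|j-\tau|\ge2$ is within $h-1$ of one of the points $\tau\pm(h+1)$, so it is not selected.

The increments (A.2) at $j=\tau,\tau+1,\tau+2$ are independent, with means $1,-1,-1$ and variance 6. All three are positive with probability at least $\Phi(-1/\sqrt6)^3>1/27$. In that case

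$$0<D(\tau-1)<D(\tau)<D(\tau+1)<D(\tau+2),$$

so $\tau-1$, $\tau$ and $\tau+1$ are not selected either. Since $p_n\to0$, (P2) fails.

(b) Let $K=\lfloor n^{0.95}\rfloor$, $J=2K+1$ and $\tau_i=n-3(J+1-i)$. Take $\delta_i=n$ for odd $i$, and $\delta_i=\delta=\sqrt{11\log n}$ for the $K$ even $i$. Then $L=3$ and $S^2=33\log n$.

Suppose that (P1) holds. Since $\delta\to\infty$, w.h.p. $\hat J=J$, $\hat\tau_1=\tau_1$ and $\hat\tau_2=\tau_2$. In particular, nothing to the left of $\tau_1$ is selected. Also, $\max_j|Z(j)|<\log n$ w.h.p. Passing to a subsequence, we may assume that one of the following cases holds throughout.

*Case $h>3$.* Rule (2.2) cannot select both $\tau_1$ and $\tau_2$, which are at distance 3.

*Case $h=3$.* Here $\mathrm ED(\tau_2)=\delta$ and $\mathrm ED(\tau_2+2)>2n/3$, so w.h.p. $\tau_2$ is not selected.

*Case $h=2$.* Each point $\tau_i\pm1$ is adjacent to a point where $\mathrm ED$ is larger by at least $(n-\delta)/2$, so w.h.p. none of these points is selected. Then $\hat J=J$ requires every $\tau_i$ to be selected. As $Je^{-\delta^2/2}\to0$, all the $D(\tau_i)$ are positive w.h.p., so this requires $D(\tau_i+1)\le D(\tau_i)$ for all $i$.

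For even $i$, however, the variables $2\{D(\tau_i+1)-D(\tau_i)\}$ are independent $\mathcal N(-\delta,6)$ by (A.2). Each is positive with probability $n^{-11/12+o(1)}$. Since $0.95>11/12$, w.h.p. one of them is positive, a contradiction.

*Case $h=1$.* Now $j$ is selected exactly when $|Y_{j+1}-Y_j|>\lambda$. Let $u=\mathbf P(|\mathcal N(0,2)|>\lambda)$. For large $n$, the odd $j<\tau_1$ give at least $n/3$ independent $\mathcal N(0,2)$ differences. None of them is selected w.h.p., so $nu\to0$.

It follows that w.h.p. only change points are selected, and that $\lambda>1.9\sqrt{\log n}$ for large $n$. The $K$ change points with even index are then missed independently, each with probability at least

$$n^{-(\sqrt{11}-1.9)^2/4+o(1)}\ge n^{-0.6}.$$

Hence $\hat J<J$ w.h.p., again a contradiction. ∎
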